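# Width-Independent Optimization of Concave Scalarized Multi-Objective MDPs with a Multi-Level Bellman Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness among users is a main reason to maximize a concave function of several long-term returns. The standard fairness utilities do not have Lipschitz gradients. Known algorithms for Markov decision processes (MDPs) slow down polynomially with the number of objectives or with the *width*, the ratio of the largest reward to the smallest optimal return. We show that neither slowdown is needed when expectations can be computed exactly. For an MDP with horizon $H$, $A$ actions and $M$ nonnegative rewards, and for every $\alpha$-fair welfare including max-min, we find a Markov policy within a factor $1-\epsilon$ of optimal in $\mathrm{poly}(H,\log(AM/\epsilon))/\epsilon$ Bellman sweeps. The bound does not involve the number of states, the scale of the rewards or the transition probabilities. The running time is thus nearly linear in the size of the model, up to the factor $\mathrm{poly}(H)/\epsilon$. Such a rate was obtained only recently for covering linear programs, the case of one state and one step. Our main tool is a convex smoothing of the optimal value function whose gradient is multiplicatively stable at any prescribed resolution.

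## 1. Introduction

Bai, Agarwal and Aggarwal (2021) study the problem

$$\max_\pi f(J_1^\pi,\dots,J_M^\pi), \tag{1}$$

where $J_m^\pi$ is the expected return of objective $m$ and $f$ is concave. They motivate it by the fairness utilities $\sum_m\log J_m$ and $-\sum_m1/J_m$. Their analysis needs a Lipschitz gradient, which neither utility has, and their bound grows as $M^4$. They name both points as limitations.

One can restore the Lipschitz property by assuming that all returns are bounded below. The guarantee then degrades polynomially with the width, and the width is large in the problems of interest.

**Example 1 (Scheduling).** A server gives a unit reward to one of $M$ users at each step. Some user receives at most $1/M$ of the total, so the width grows at least linearly in $M$. It is much larger if some users can be served only in rare states.

**Example 2 (Coverage).** An exploration policy should maximize $\min_{h,s,a}d_h^\pi(s,a)/n_h(s,a)$, where $d^\pi$ is the occupancy measure and $n$ lists the required sample counts (Al-Marjani et al., 2023). The number of objectives is comparable to the size of the MDP, and the returns can be exponentially small.

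We ask whether such problems can be solved in a number of passes over the MDP that is independent of the width and the number of states, and logarithmic in $M$. The answer is yes. The contributions are as follows.

- For a class of welfare functions containing $\alpha$-fairness for all $\alpha\in[1,\infty]$, we reach relative error $\epsilon$ in $\tilde O(H^7/\epsilon)$ sweeps (Theorem 1). To our knowledge, no bound of this kind was known for general MDPs with any polynomial dependence on $H$ and $1/\epsilon$.
- The same algorithm handles every nondecreasing concave $f$, with no regularity assumption. The error is then measured against any given upper bound on the optimal returns (Theorem 2).
- For $\alpha\in[0,1]$, a multiplicative policy gradient update with no step size needs only $\lceil H\log A/\epsilon\rceil$ iterations (Theorem 3).
- For discounted MDPs, the $\alpha$-fair guarantees are attained by a single stationary policy (Corollary 1).

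These are results on computation with a known model. Sample complexity cannot be independent of the width (Remark 3).

## 2. Related Work

| Work | Problem | Error | Cost | Polynomial in |
|---|---|---|---|---|
| Bai et al. (2021) | MDP, smooth $f$ | additive | $\tilde O(\epsilon^{-4})$ trajectories | $M$, constants of $f$ |
| Ganesh and Aggarwal (2026) | MDP, smooth $f$ | additive | $\tilde O(\epsilon^{-2})$ samples | $M$, constants of $f$ |
| Zhou et al. (2022) | MDP, smooth or max-min | additive | $\tilde O(\epsilon^{-1})$ exact gradients | width, for relative error |
| Grigoriadis et al. (2001) | convex set, max-min | relative | $\tilde O(M\epsilon^{-2})$ linear optimizations | $M$ |
| Diakonikolas and Kornowski (2026) | packing and covering LP | relative | $\tilde O(\epsilon^{-1})$ iterations | neither $M$ nor width |
| **This work** | MDP, all $\alpha\in[0,\infty]$ | relative | $\tilde O(H^7\epsilon^{-1})$ sweeps | neither $M$ nor width |

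*Table 1. The closest results. The first two rows use samples, so their costs are not directly comparable with the others.*

**Concave objectives in MDPs.** Besides the policy gradient methods in Table 1, there are reductions to a sequence of single-objective problems (Hazan et al., 2019; Zahavy et al., 2021). Their rates depend on the Lipschitz or smoothness constant of $f$. The resource-sharing method of Grigoriadis et al. avoids the width but solves at least $M$ single-objective problems.

**Width-independent optimization.** Luby and Nisan (1993) gave the first width-independent parallel solver for positive linear programs. Mahoney et al. (2016) reached $\tilde O(\epsilon^{-2})$ iterations for pure packing and covering, and Diakonikolas and Kornowski reached $\tilde O(\epsilon^{-1})$. Fair allocation under explicit packing constraints is treated by Diakonikolas et al. (2020) and Criado et al. (2022), and network flows by Awerbuch and Khandekar (2007).

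These results do not cover an MDP with stochastic transitions. Its flow constraints have coefficients of both signs, and its natural formulation as a covering program has one variable per deterministic policy. Our new claim concerns this sequential case.

**Sources of the techniques.** Letting the dual variables set the strength of the primal regularizer is an idea of Sherman (2017), used for positive programs by Boob et al. (2019). Our outer update is a form of optimistic mirror descent (Rakhlin and Sridharan, 2013). Measuring values against a coarser solution is familiar from scaling algorithms (Gabow, 1985). The recursion in Section 4.1 and its stability property appear to be new.

The update in Theorem 3 is the classical expectation-maximization rule (Dayan and Hinton, 1997). For proportional fairness it reduces to the algorithm of Cover (1984) in the one-state, one-step case. It reduces to proportional response in Fisher markets, whose $O(1/K)$ rate is due to Birnbaum et al. (2011). Štrupl et al. (2022) prove its global convergence for one objective. We contribute the rate for fair objectives in general MDPs.

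## 3. Formulation

The MDP has a finite state space, $A\ge2$ actions, an initial distribution $\rho$, transition kernels $P_h$ and vector rewards $r_h(s,a)\in\mathbb R^M$ for $h=0,\dots,H-1$. A policy may be randomized and history dependent. Its return vector is

$$J^\pi=\mathbf E_\pi\sum_{h=0}^{H-1}r_h(s_h,a_h).$$

Let $\pi^0$ be the uniform policy and $J^0$ its return. Products, quotients, powers, logarithms, inequalities, maxima $\vee$ and minima $\wedge$ of vectors are taken coordinatewise. The probability simplex in $\mathbb R^M$ is $\Delta_M$.

**Assumption 1.** The rewards are nonnegative and $J^0>0$.

The second condition only says that each objective can earn some reward. No upper bound on the rewards is assumed.

Write $d^\pi_h(s,a)=\Pr_\pi(s_h=s,a_h=a)$. By induction on $h$, the Markov policy $\pi'_h(a|s)\propto d_h^\pi(s,a)$ has the same occupancies as $\pi$. Hence any mixture of policies can be replaced by one Markov policy with the same return.

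A *backward sweep* takes weights $\mu\in\mathbb R^M$ and computes $Q_h=\langle\mu,r_h\rangle+P_hW_{h+1}$ for $h=H-1,\dots,0$. It obtains each $W_h(s)$ from $Q_h(s,\cdot)$ and stored values in $O(A)$ operations. A *forward sweep* propagates a measure through the kernels and accumulates its reward vector.

Let $N$ be the number of triples $(h,s,a)$ plus the number of nonzero transition and reward entries. A sweep takes $O(N)$ work and $O(H\log N)$ parallel depth. We count real arithmetic, including $\exp$ and $\log$, at unit cost.

For positive weights $\omega\in\Delta_M$, the $\alpha$-fair welfare is

$$\Phi_\alpha(J)=\Big(\sum_m\omega_mJ_m^{1-\alpha}\Big)^{1/(1-\alpha)},\qquad \Phi_1(J)=\prod_mJ_m^{\omega_m},\qquad \Phi_\infty(J)=\min_mJ_m .$$

The two utilities of Bai et al. are increasing functions of $\Phi_1$ and $\Phi_2$. The algorithm receives its objective through a function $F$ of the following kind.

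**Assumption 2.** $F:\mathbb R^M\to\mathbb R$ is concave and nondecreasing, and $F(x+t\mathbf 1)=F(x)+t$ for all $t\in\mathbb R$.

By Fenchel duality there is a closed convex function $c$ with

$$F(x)=\min_{w\in\Delta_M}\{\langle w,x\rangle+c(w)\}. \tag{2}$$

We may assume that $c$ is finite at some $w>0$. Otherwise one coordinate vanishes on the whole domain of $c$, so $F$ ignores that objective and we delete it.

**Remark 1.** For $\alpha\in[1,\infty]$, the function $F(x)=\log\Phi_\alpha(e^x)$ satisfies Assumption 2. For $\alpha>1$ we have $c(w)=\chi\,\mathrm{KL}(w\|\omega)$ with $\chi=1/(\alpha-1)$. For $\alpha=1$, $c$ is zero at $\omega$ and infinite elsewhere.

## 4. Multi-Level Bellman Method for Joint Optimization

A softmax backup with one temperature is not suited to relative error. Rare states can carry very large values and need a high temperature, which would destroy the accuracy at common states. The recursion below lets every state find its own temperature.

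Fix $\epsilon\in(0,1)$ and set

$$p=8\log A,\qquad D=\big\lceil2H\log_2(2A)+\log_2(4/\epsilon)\big\rceil,\qquad L=3D,\qquad\kappa=4000D^2\log A .$$

Note that $D\ge7$ and $H\le D/4$.

### 4.1 Proposed Recursion

For $Q\in\mathbb R^A$ and $x>\max_aQ_a$, define the gaps $g_a=x-Q_a$ and the backup

$$T(x,Q)=x-\tfrac78\Big(\sum_ag_a^{-p}\Big)^{-1/p}.$$

With $\beta_a=g_a^{-p}/\sum_{a'}g_{a'}^{-p}$, its partial derivatives are

$$q_a=\frac{\partial T}{\partial Q_a}=\tfrac78\beta_a^{1+1/p},\qquad q_\uparrow=\frac{\partial T}{\partial x}=1-\sum_aq_a. \tag{3}$$

The recursion takes *prices* $\Lambda\in\mathbb R^M_{>0}$ and a *resolution* $\nu\in\mathbb R^M_{>0}$. It has levels $j=1,\dots,D$. Starting from $W_{H,j}=0$, let

$$\begin{aligned}
Q_{h,j}(s,a)&=\langle\Lambda+j\nu,\;r_h(s,a)\rangle+\sum_{s'}P_h(s'|s,a)W_{h+1,j}(s'),\\
W_{h,D}(s)&=2\sum_aQ_{h,D}(s,a),\\
W_{h,j}(s)&=T\big(W_{h,j+1}(s),\,Q_{h,j}(s,\cdot)\big)\qquad(j<D).
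\end{aligned}\tag{4}$$

Call $(h,s)$ *dead* if no nonzero reward can be reached from it, and *live* otherwise. At a dead pair we set $W_{h,j}(s)=0$, $q_\uparrow=1/8$ and $q_a=7/(8A)$. Finally, define

$$\mathcal W(\Lambda,\nu)=\sum_s\rho(s)W_{0,1}(s),\qquad X=\nabla_\Lambda\mathcal W,\qquad Y=\nabla_\nu\mathcal W .$$

Each level costs one backward sweep. The chain rule gives $X$ and $Y$ in $D$ forward sweeps.

The top level is a crude overestimate, and each lower level refines the one above it. Since level $j+1$ uses prices raised by $\nu$, the gaps at level $j$ measure how far the local value can move when the prices move by $\nu$.

The numbers (3) define a *ladder policy* $\sigma$. It remembers a level, initially $1$. At $(h,s)$ and level $j<D$, it plays $a$ with probability $q_a$. With probability $q_\uparrow$ it instead moves to level $j+1$ and decides again at the same $(h,s)$. At level $D$ it plays uniformly.

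### 4.2 Properties of the Smoothed Value Function

The first two lemmas are proved in Appendix A and the third in Appendix B.

**Lemma 1.** $\mathcal W$ is well defined, smooth, convex and positively homogeneous of degree one. It satisfies $\mathcal W(\Lambda,\nu)\ge\langle\Lambda,J^\pi\rangle$ for every policy $\pi$.

Convexity and homogeneity imply that the gradient $(X,Y)$ at $(\Lambda,\nu)$ satisfies

$$\mathcal W(\Lambda',\nu')\ge\langle\Lambda',X\rangle+\langle\nu',Y\rangle\quad\text{for all }\Lambda',\nu'>0, \tag{5}$$

with equality at $(\Lambda,\nu)$.

**Lemma 2.** At every $(\Lambda,\nu)$,

$$X\le J^\sigma+\tfrac\epsilon4J^0,\qquad Y\le DX,\qquad 8^{-D}J^0\le X\le Y\le2^DJ^0 .$$

Also, $J^\pi\le2^DJ^0$ for every $\pi$. If $r_0(s,a)\ge\tau/2$ for all $(s,a)$, then $X\ge\tau/2$.

The next lemma is the key step. It bounds the relative change of every coordinate of the gradient, however small that coordinate is.

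**Lemma 3.** Fix $\Lambda\ge0$. For $y=(\lambda,\nu)\in\mathbb R^{2M}_{>0}$ let $G(y)=\mathcal W(\Lambda+\lambda,\nu)$ and $Z(y)=\nabla G(y)=(X,Y)$.

(a) On the cone $\{\lambda\le2D\nu\}$,
$$\|\log Z(y')-\log Z(y)\|_\infty\le\kappa\,\|\log y'-\log y\|_\infty .$$

(b) If $\lambda\le D\nu$, $b=yZ(y)$ and $\|z\|_\infty\le1/\kappa$, then
$$G(ye^z)\le G(y)+\langle b,z\rangle+2\kappa\langle b,z^2\rangle .$$

### 4.3 Proposed Algorithm

The algorithm takes thresholds $\tau\in\mathbb R^M_{\ge0}$ with $r_0(s,a)\ge\tau/2$ for all $(s,a)$. Define

$$\psi(x)=\log(x\vee\tau)+\frac{x}{x\vee\tau}-\mathbf 1,\qquad\hat Z=(X\vee\tau,\;Y).$$

Each $\psi_m$ is concave, with derivative $1/(x_m\vee\tau_m)$. It is therefore increasing and $1$-Lipschitz as a function of $\log x_m$. The main case is $\tau=0$, where $\psi=\log$ and $\hat Z=Z$.

The remaining parameters are

$$\eta=\frac1{8\kappa L},\quad\zeta=\frac{\epsilon e^{-L}}{16},\quad\ell=\log(2D),\quad\Gamma=129\kappa\ell^2,\quad K=\Big\lceil\frac{2\Gamma\log(2M)}\epsilon\Big\rceil .$$

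**Algorithm 1.** Set $\Lambda_{-1}=0$ and $w_0=\mathbf 1/M$. For $k=0,\dots,K$:

1. Let $G$ and $Z$ be as in Lemma 3 with $\Lambda=\Lambda_{k-1}$. Put $\bar w=(w_k,w_k)$ and $y=\bar w/\hat Z(\mathbf 1)$.
2. While $\|y\hat Z(y)-\bar w\|_1>\zeta$, replace $y$ by $y^{1-\eta}\big(\bar w/\hat Z(y)\big)^\eta$.
3. Put $(\lambda_k,\nu_k)=y$ and $\Lambda_k=\Lambda_{k-1}+\lambda_k$. Let $X_k,Y_k,\sigma_k$ be the gradients and the ladder policy at $(\Lambda_k,\nu_k)$.
4. Put $\xi_k=\log Y_k-\psi(X_k)$ and $\delta_k=\xi_k-\xi_{k-1}$, with $\delta_0=0$. Set
$$w_{k+1}=\arg\min_{w\in\Delta_M}\big\{\langle w,\psi(X_k)-\delta_k\rangle+c(w)+\Gamma\,\mathrm{KL}(w\|w_k)\big\}.$$

Return the Markov policy $\hat\pi$ with occupancy measure
$$\frac1{1+\epsilon/4}\Big(\frac1K\sum_{k=0}^{K-1}d^{\sigma_k}+\frac\epsilon4d^{\pi^0}\Big).$$

Step 2 finds prices at which each objective's share of the value matches its weight. Step 4 moves weight toward the objectives with low returns, and the term $\delta_k$ pays for the change in resolution.

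Step 4 does not access the MDP. Its solution is positive, because the entropy has infinite slope at the boundary. For $\Phi_\alpha$ with $\alpha>1$ it is $w_{k+1}\propto(\omega^\chi w_k^\Gamma e^{\delta_k}/X_k)^{1/(\Gamma+\chi)}$.

**Lemma 4.** Step 2 stops after $O(\kappa D^2)$ iterations, and all its iterates satisfy $\lambda\le D\nu$.

The proof is in Appendix C.

## 5. Main Result

We first state a general guarantee, proved in Appendix D. The theorems and the corollary are proved in Appendix E.

**Lemma 5.** Under Assumptions 1 and 2, the output of Algorithm 1 satisfies
$$F(\psi(J^{\hat\pi}))\ge F(\psi(J^\pi))-\epsilon$$
for every policy $\pi$ with $J^\pi>0$. The number of sweeps is
$$O\Big(\frac{D^7\log^2A\,\log^2D\,\log(2M)}\epsilon\Big),\qquad D=O\big(H\log A+\log(1/\epsilon)\big). \tag{6}$$

### 5.1 Width-Independent Global Optimality

**Theorem 1.** Let Assumption 1 hold. Let $\Phi:\mathbb R^M_{\ge0}\to\mathbb R_{\ge0}$ be nondecreasing and homogeneous of degree one, with $\log\Phi(e^x)$ finite and concave in $x$. Then Algorithm 1, within the number of sweeps (6), returns a Markov policy with
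$$\Phi(J^{\hat\pi})\ge(1-\epsilon)\sup_\pi\Phi(J^\pi).$$
This includes $\Phi_\alpha$ for every $\alpha\in[1,\infty]$, uniformly in $\alpha$ and $\omega$. For $\Phi_\alpha$, the total work is $\tilde O(H^7N/\epsilon)$ and the parallel depth is $\tilde O(H^8/\epsilon)$, where $\tilde O$ hides powers of $\log(N/\epsilon)$.

**Remark 2.** The class in Theorem 1 is closed under minima and positive scaling. Apply it to $\min\{\Phi(J)/v,\ \min_mJ_m/v_m\}$. If some policy has welfare at least $v$ and meets the constraints $J_m\ge v_m$, the output meets all these requirements up to a factor $1-\epsilon$. No strict feasibility is needed.

**Theorem 2.** Let the rewards be nonnegative, and let $f:\mathbb R^M_{\ge0}\to[-\infty,\infty)$ be nondecreasing and concave. Let $B\in\mathbb R^M_{>0}$ and $v\in\mathbb R$ be given, and suppose some policy has $f(J^\pi\wedge B)\ge v$. Then, within the number of sweeps (6), one can find a Markov policy with
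$$f(J^{\hat\pi}+\epsilon B)\ge v .$$

If $B$ bounds an optimal return vector, $v$ may be the optimal value of (1). The conclusion can be checked, so $v$ can be located by bisection. The returns of other policies may exceed $B$ by any factor.

### 5.2 The Range $\alpha\le1$ and the Discounted Setting

Start from $\pi^0$. Let $Q^k$ and $V^k$ be the value functions of $\pi^k$ for the scalar reward $\langle\nabla\log\Phi_\alpha(J^{\pi^k}),r_h\rangle$. At live pairs, update

$$\pi^{k+1}_h(a|s)=\pi^k_h(a|s)\,\frac{Q^k_h(s,a)}{V^k_h(s)}. \tag{7}$$

Each iteration takes two sweeps.

**Theorem 3.** Under Assumption 1, for every $\alpha\in[0,1]$ and $K\ge1$, the iterates (7) satisfy
$$\max_\pi\log\Phi_\alpha(J^\pi)-\frac1K\sum_{k=0}^{K-1}\log\Phi_\alpha(J^{\pi^k})\le\frac{H\log A}K .$$

**Corollary 1.** Consider a $\gamma$-discounted MDP with rewards in $[0,1]$, and let $0<v\le\max_\pi\min_mJ_m^\pi$ be known. For every $\alpha\in[0,\infty]$, a stationary policy with $\Phi_\alpha$ at least $1-\epsilon$ times optimal can be found in
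$$\frac{1}{(1-\gamma)^7\epsilon}\cdot\mathrm{polylog}\Big(\frac{AM}{(1-\gamma)^2v\epsilon}\Big)$$
sweeps of the truncated MDP.

**Remark 3.** Two simple instances show the limits of other approaches.

First, take one state, one step and $M$ actions, where action $m$ rewards only objective $m$. For $\alpha\ge1$, every mixture of fewer than $M$ deterministic policies has zero welfare. A method that mixes deterministic solutions of scalarized problems therefore needs at least $M$ of them.

Second, take two actions, one of which reaches a rewarding state with probability $v$ while the other never does. Identifying it takes $\Omega(1/v)$ samples, so no sample complexity bound for small relative error can be independent of the width.

## 6. Conclusion

Fair multi-objective planning in a general MDP takes $\mathrm{poly}(H,\log(AM/\epsilon))/\epsilon$ sweeps, whatever the width and the number of states. For computation, this removes both the Lipschitz assumption and the polynomial dependence on $M$.

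Several limitations remain. The power of $H$ and the constants are large, and we make no claim about practical speed. Upper bounds on costs are not covered. For a general concave $f$, Theorem 2 needs a scale vector $B$, and we do not know whether it can be dispensed with.

## Appendix A. Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

The function $(\sum_ag_a^{-p})^{-1/p}$ is concave and homogeneous on $\mathbb R^A_{>0}$. It lies between $A^{-1/p}\min_ag_a$ and $\min_ag_a$. Also, $\sum_a\beta_a^{1+1/p}\in[A^{-1/p},1]$ and $A^{-1/p}=e^{-1/8}\ge7/8$.

Hence $T$ is smooth, convex, homogeneous and nondecreasing on its convex domain, and

$$\tfrac18x+\tfrac78\max_aQ_a\le T(x,Q)\le\tfrac14x+\tfrac34\max_aQ_a,\qquad\tfrac18\le q_\uparrow\le\tfrac14. \tag{8}$$

We use backward induction on $h$. Suppose $W_{h+1,j}$ is nonnegative and nondecreasing in $j$. Then so is $Q_{h,j}$.

At a live pair, $W_{h,D}>\max_aQ_{h,D}$. If $W_{h,j+1}>\max_aQ_{h,j+1}$, then the arguments of $T$ in (4) lie in its domain, and (8) gives

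$$\max_aQ_{h,j}<W_{h,j}<W_{h,j+1}. \tag{9}$$

At a dead pair all these values are zero. This completes the induction.

Whether a pair is live does not depend on $(\Lambda,\nu)$. Smoothness, convexity and homogeneity therefore pass through (4) by composition. Finally, $W_{h,1}\ge\max_aQ_{h,1}$, so $W_{h,1}$ dominates the optimal value function for the reward $\langle\Lambda,r_h\rangle$. ∎

### A.2 Proof of Lemma 2

Let $j_h$ be the level at which $\sigma$ plays $a_h$, and let $i_h$ be the number of $t\le h$ with $j_t=D$. At level $D$, each action has coefficient $2=2A\cdot A^{-1}$ in (4). The chain rule gives

$$X=\mathbf E_\sigma\sum_h(2A)^{i_h}r_h(s_h,a_h),\qquad Y=\mathbf E_\sigma\sum_hj_h(2A)^{i_h}r_h(s_h,a_h). \tag{10}$$

This shows $X\le Y\le DX$, and the claim about $\tau$.

With probability at least $8^{-(D-1)}$, the policy climbs to level $D$ before its first action and then plays uniformly. This holds at every initial state, so $X\ge8^{-D}J^0$.

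The terms of $X$ with $j_h<D$ sum to at most $J^\sigma$. To bound the others, fix a sequence $(s_0,a_0,\dots,s_h,a_h)$. There are $\binom{h+D-1}h\le2^{H+D-2}$ level sequences with $j_h=D$. The probability of each contains $D-1$ factors $q_\uparrow\le1/4$.

So the probability under $\sigma$ of this sequence together with $j_h=D$ is at most $2^{H-D}A^H$ times its probability under $\pi^0$. These terms contribute at most

$$(2A)^H\,2^{H-D}A^HJ^0=2^{-D}(2A)^{2H}J^0\le\tfrac\epsilon4J^0 .$$

Comparing trajectory probabilities also gives $J^\pi\le A^HJ^0$ for every $\pi$. Hence $Y\le2DA^HJ^0\le2^DJ^0$, because both $2A^H$ and $D$ are at most $2^{D/2}$. ∎

Since $\tau\le2J^0$ and $16^D\le e^L$, we obtain a fact used below:

$$X,\ X\vee\tau\text{ and }Y\text{ always lie in }[8^{-D}J^0,\,2^DJ^0],\text{ whose endpoints have ratio at most }e^L. \tag{11}$$

## Appendix B. Proof of Lemma 3

**Step 1: the gaps dominate the sensitivities.** Let $U_{h,j}(s)$ and $U_{h,j}(s,a)$ be the derivatives of $W_{h,j}(s)$ and $Q_{h,j}(s,a)$ with respect to the prices, in the direction $\nu$. They are nonnegative. Define

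$$W_{h,D+1}=W_{h,D}+U_{h,D},\qquad I_{h,j}=W_{h,j+1}-W_{h,j}\quad(j\le D).$$

The top level is linear, with nonnegative coefficients, in a weight vector that is at least $D\nu$. Thus $W_{h,D+1}\le2W_{h,D}$.

We claim that $U_{h,j}(s)\le I_{h,j}(s)$. This holds for $h=H$, for $j=D$, and at dead pairs. We proceed by backward induction on $h$ and then on $j$. Fix a live pair and $j<D$, and drop $(h,s)$ from the notation.

The hypothesis at time $h+1$ gives

$$U_j(a)\le Q_{j+1}(a)-Q_j(a). \tag{12}$$

Next, $W_{j+1}\ge T(W_{j+2},Q_{j+1})$. This is an equality if $j+1<D$. If $j+1=D$, then (8) bounds the right side by $\frac14\cdot2W_D+\frac34\cdot\frac12W_D<W_D$.

Convexity of $T$ at $(W_{j+1},Q_j)$ now yields

$$I_j\ge q_\uparrow I_{j+1}+\sum_aq_a\big(Q_{j+1}(a)-Q_j(a)\big)\ge q_\uparrow U_{j+1}+\sum_aq_aU_j(a)=U_j .$$

This proves the claim. The first inequality also shows $I_{j+1}\le8I_j$.

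By (9), the gap $g_a=W_{j+1}-Q_j(a)$ is at least $I_j$, and at least $Q_{j+1}(a)-Q_j(a)$. Together with (12), this gives

$$U_{j+1}\le8g_a,\qquad U_j(a)\le g_a. \tag{13}$$

**Step 2: proof of (a).** Let $\theta=\|\log y'-\log y\|_\infty$, and move along the curve $y^{1-t}(y')^t$, which stays in the cone. Dots denote derivatives in $t$. The weights of level $j$ move at speed

$$|\dot\lambda+j\dot\nu|\le3D\theta\nu .$$

All coefficients in the chain rule for (4) are nonnegative. Hence $|\dot W_j|\le3D\theta U_j$ and $|\dot Q_j(a)|\le3D\theta U_j(a)$. By (13), $|\dot g_a|\le27D\theta g_a$.

From (3) we get $|\dot q_a|\le54(p+1)D\theta\,q_a$. Since $\sum_aq_a\le7q_\uparrow$, also $|\dot q_\uparrow|\le378(p+1)D\theta\,q_\uparrow$. At dead pairs these numbers are constant.

By (10), each coordinate of $Z$ is a sum, with fixed nonnegative coefficients, of products of at most $H$ factors $q_a$ and at most $D$ factors $q_\uparrow$. Its logarithm therefore moves at speed at most

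$$(54H+378D)(p+1)D\theta\le\kappa\theta .$$

Here we used $H\le D/4$ and $p+1\le10\log A$.

**Step 3: proof of (b).** As a function of $\log y$, $G$ has gradient $b(y)=yZ(y)$. By (a), inside the cone the $i$-th row of its Hessian has $\ell_1$ norm at most $(\kappa+1)b_i(y)$. The Hessian is symmetric, so it is at most $(\kappa+1)\,\mathrm{diag}(b(y))$ in the semidefinite order.

The segment $ye^{tz}$, $t\in[0,1]$, stays inside the cone because $e^{2/\kappa}<2$. Along it, $b$ grows by at most a factor $e^{1+1/\kappa}$. Taylor's theorem gives (b), since $\frac12(\kappa+1)e^{1+1/\kappa}\le2\kappa$. ∎

## Appendix C. Proof of Lemma 4

Write

$$b=yZ(y),\qquad\hat b=y\hat Z(y),\qquad u=\log(\bar w/\hat b).$$

The update is $y\leftarrow ye^{\eta u}$.

Every iterate is a weighted geometric mean of points of the form $\bar w/\hat Z$. By Lemma 2 and (11), it satisfies

$$\lambda\le D\nu,\qquad\lambda\tau\le w_k,\qquad\|u\|_\infty\le L .$$

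Define

$$\Psi(y)=G(y)-\langle\bar w,\log y\rangle,\qquad\Psi^*=\inf\{\Psi(y):y>0,\ \lambda\tau\le w_k\},\qquad\mathcal E=\langle\bar w-b,u\rangle .$$

We have $b\le\hat b$. In a coordinate where they differ, $\hat b_i=\lambda_i\tau_i\le\bar w_i$, so $u_i\ge0$. Since $(e^t-1)t\ge t^2/(1+L)$ for $|t|\le L$,

$$\mathcal E\ge\langle\bar w-\hat b,u\rangle=\langle\hat b,(e^u-\mathbf 1)u\rangle\ge\frac{\langle b,u^2\rangle}{2L}. \tag{14}$$

**Descent.** Lemma 3(b) and (14) give

$$\Psi(ye^{\eta u})\le\Psi(y)-\eta\mathcal E+4\kappa L\eta^2\mathcal E=\Psi(y)-\tfrac\eta2\mathcal E. \tag{15}$$

**Gap.** For a feasible point $yx$, convexity of $G$ gives

$$\Psi(y)-\Psi(yx)\le\sum_i\big[b_i(1-x_i)+\bar w_i\log x_i\big].$$

The $i$-th term is concave in $x_i$ and has its unconstrained maximum at $\bar w_i/b_i$. For a price coordinate with $\tau_i>0$, feasibility requires $x_i\le\bar w_i/(\lambda_i\tau_i)$. In all cases the maximizer is $x_i=e^{u_i}$. Using $1-e^{u_i}\le-u_i$, we obtain

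$$\Psi(y)-\Psi^*\le\mathcal E. \tag{16}$$

**Convergence.** By (15) and (16), $\Psi-\Psi^*$ shrinks by a factor $1-\eta/2$ in each iteration. Initially it is at most $\mathcal E\le2Le^L$. Using (15) again, after $t$ iterations

$$\mathcal E\le\frac{4Le^L}\eta e^{-\eta t/2}.$$

Finally, $|1-e^{-u_i}|\le e^L|u_i|$. The Cauchy–Schwarz inequality and (14) give

$$\|\bar w-\hat b\|_1^2\le2\langle\bar w,(\mathbf 1-e^{-u})^2\rangle\le2e^L\mathcal E .$$

The loop therefore stops after $O\big(\eta^{-1}(L+\log\frac1{\eta\zeta})\big)=O(\kappa D^2)$ iterations. ∎

## Appendix D. Proof of Lemma 5

Fix a policy with return $J^*>0$. Write

$$\mathcal W_k=\mathcal W(\Lambda_k,\nu_k),\qquad\mathrm{KL}_k=\mathrm{KL}(w_k\|w_{k-1}),\qquad\Gamma_0=128\kappa\ell^2 .$$

We use the variational inequality

$$\langle w',x\rangle\le\mathrm{KL}(w'\|w)+\log\langle w,e^x\rangle. \tag{17}$$

Since $X_k\ge\tau/2$, we have $0\le\psi(X_k)-\log X_k\le\log2$. Thus every coordinate of $\xi_k$ lies in $[-\log2,\log D]$, an interval of length $\ell$.

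### D.1 Bounding the Growth of the Smoothed Value

Fix $k\ge1$. Let $y,b,\hat b$ be the final values in Step 2 of round $k-1$, in the notation of Appendix C. Define

$$R=(R',R'')=(X_k/X_{k-1},\;Y_k/Y_{k-1}),\qquad\varphi=(\varphi',\varphi'')=(R-\mathbf 1)\wedge\mathbf 1,\qquad z=\frac\varphi{4\kappa}.$$

Bound $G(ye^z)$ from above by Lemma 3(b), and from below by (5) with the gradient of round $k$. Using $e^z\ge\mathbf 1+z$,

$$\mathcal W_{k-1}+\langle b,z\rangle+2\kappa\langle b,z^2\rangle\ge\langle\Lambda_{k-1},X_k\rangle+\langle\nu_{k-1},Y_k\rangle+\langle b,zR\rangle .$$

We have $z(R-\mathbf 1)-2\kappa z^2\ge\varphi^2/(8\kappa)$ and $b\ge\hat b/2$. Also $\mathcal W_k=\langle\Lambda_k,X_k\rangle+\langle\nu_k,Y_k\rangle$. Therefore

$$\mathcal W_k-\mathcal W_{k-1}\le\langle\lambda_k,X_k\rangle+\langle\nu_k-\nu_{k-1},Y_k\rangle-\frac{\langle\hat b,\varphi^2\rangle}{16\kappa}. \tag{18}$$

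For the middle term, use the stopping rule and (11), then $1-t\le-\log t$ and (17):

$$\begin{aligned}
\langle\nu_k-\nu_{k-1},Y_k\rangle&\le1-\langle w_{k-1},R''\rangle+2\zeta e^L\\
&\le\mathrm{KL}_k-\langle w_k,\log R''\rangle+2\zeta e^L .
\end{aligned}$$

For the last term, we claim that $\delta_k^2\le4\ell^2(\varphi'^2+\varphi''^2)$ in every coordinate. If $|\varphi'|$ and $|\varphi''|$ are both at most $1/2$, then

$$|\delta_k|\le|\log R'|+|\log R''|\le2|\varphi'|+2|\varphi''|,$$

and the claim follows from $\ell^2\ge2$. Otherwise it follows from $|\delta_k|\le\ell$.

Replacing $\hat b$ by $(w_{k-1},w_{k-1})$ in (18) costs at most $\zeta$. We conclude that

$$\mathcal W_k-\mathcal W_{k-1}\le\langle\lambda_k,X_k\rangle-\Big\langle w_k,\log\frac{Y_k}{Y_{k-1}}\Big\rangle+\mathrm{KL}_k-\frac2{\Gamma_0}\langle w_{k-1},\delta_k^2\rangle+3\zeta e^L. \tag{19}$$

### D.2 Comparison with a Fixed Policy

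The stopping rule gives $\mathcal W_0\le2+\zeta\le3$. Lemma 1 gives $\mathcal W_K\ge\sum_{k=1}^K\langle\lambda_k,J^*\rangle$.

By the stopping rule, Lemma 2 and the concavity of $\psi$,

$$\langle\lambda_k,J^*-X_k\rangle\ge\Big\langle w_k,\frac{J^*-X_k}{X_k\vee\tau}\Big\rangle-\zeta e^L\ge\langle w_k,\psi(J^*)-\psi(X_k)\rangle-\zeta e^L .$$

Sum (19) over $k$. Using $\psi(X_k)-\log(Y_k/Y_{k-1})=\psi(X_{k-1})-\delta_k$ and $4\zeta e^L=\epsilon/4$, we get

$$\sum_{k=1}^K\langle w_k,\psi(J^*)\rangle\le3+\frac{K\epsilon}4+\sum_{k=1}^K\Big[\langle w_k,\psi(X_{k-1})-\delta_k\rangle+\mathrm{KL}_k-\frac2{\Gamma_0}\langle w_{k-1},\delta_k^2\rangle\Big]. \tag{20}$$

### D.3 Bounding the Regret of the Weights

Fix $w\in\Delta_M$ with $c(w)<\infty$. The optimality condition of Step 4 gives the three-point inequality

$$\langle w_k-w,\psi(X_{k-1})-\delta_{k-1}\rangle+c(w_k)-c(w)\le\Gamma\big[\mathrm{KL}(w\|w_{k-1})-\mathrm{KL}(w\|w_k)-\mathrm{KL}_k\big]. \tag{21}$$

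The corrections telescope against $w$:

$$-\sum_{k=1}^K\langle w,\delta_{k-1}\rangle=\langle w,\xi_0-\xi_{K-1}\rangle\le\ell .$$

Summation by parts gives

$$\sum_{k=1}^K\langle w_k,\delta_{k-1}-\delta_k\rangle\le\ell+\sum_{k=1}^{K-1}\langle w_{k+1}-w_k,\delta_k\rangle. \tag{22}$$

Apply (17) to $\delta_k/\Gamma_0$, using $e^t\le1+t+t^2$ for $|t|\le1$. Then apply it to $\delta_k^2/\ell^2$, using $e^t\le1+2t$ on $[0,1]$. This yields

$$\begin{aligned}
\langle w_{k+1}-w_k,\delta_k\rangle&\le\Gamma_0\mathrm{KL}_{k+1}+\frac1{\Gamma_0}\langle w_k,\delta_k^2\rangle\\
&\le\Gamma_0\mathrm{KL}_{k+1}+\mathrm{KL}_k+\frac2{\Gamma_0}\langle w_{k-1},\delta_k^2\rangle .
\end{aligned}\tag{23}$$

### D.4 Combining the Bounds

Add $\sum_kc(w_k)$ to both sides of (20). By (2), the left side is then at least $KF(\psi(J^*))$.

Substitute (21)–(23) on the right. The terms in $\delta_k^2$ from (23) are absorbed by those in (20). The coefficient of each $\mathrm{KL}_k$ is at most $\Gamma_0+2-\Gamma\le0$. With $\bar X=\frac1K\sum_{k<K}X_k$, concavity of $\psi$ gives

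$$KF(\psi(J^*))\le K\big[\langle w,\psi(\bar X)\rangle+c(w)\big]+\Gamma\log M+2\ell+3+\frac{K\epsilon}4 .$$

Minimize over $w$. Since $\Gamma\log M+2\ell+3\le\Gamma\log(2M)\le K\epsilon/2$,

$$F(\psi(\bar X))\ge F(\psi(J^*))-\tfrac34\epsilon .$$

Lemma 2 gives $J^{\hat\pi}\ge\bar X/(1+\epsilon/4)$, and hence $\psi(J^{\hat\pi})\ge\psi(\bar X)-\frac\epsilon4\mathbf 1$. Assumption 2 completes the proof of the guarantee.

There are $K+1$ rounds, $O(\kappa D^2)$ gradient evaluations per round, and $O(D)$ sweeps per evaluation. Their product is (6). ∎

## Appendix E. Proofs of the Main Results

### E.1 Proof of Theorem 1

Apply Lemma 5 with $\tau=0$ and $F(x)=\log\Phi(e^x)$. It gives $\Phi(J^{\hat\pi})\ge e^{-\epsilon}\Phi(J^\pi)$ whenever $J^\pi>0$.

For any other $\pi$, the mixture with return $(1-t)J^\pi+tJ^0$ is positive and has welfare at least $(1-t)\Phi(J^\pi)$. Let $t\to0$.

For $\Phi_\alpha$, Step 4 has a closed form that costs $O(M)$ work and $O(\log(2M))$ depth. Since $M\le N$, the work and depth bounds follow from (6). ∎

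### E.2 Proof of Theorem 2

Add $B$ to every reward $r_0(s,a)$ and take $\tau=2B$. The returns become $B+J^\pi$, and Assumption 1 holds. For $x\ge0$,

$$\psi(B+x)\le\psi(B)+\frac x{2B},\qquad\text{with equality if }x\le B. \tag{24}$$

The set $\mathcal K=\{x:0\le x\le B,\ f(x)\ge v\}$ is convex and nonempty. Define

$$F(z)=\sup_{x\in\mathcal K}\min_m\big[z_m-\psi(B+x)_m\big].$$

Since $\psi(B+x)$ is affine on $\mathcal K$, this $F$ satisfies Assumption 2. The policy in the hypothesis has $F(\psi(B+J^\pi))\ge0$.

Run Algorithm 1 with accuracy $\epsilon/4$. By Lemma 5, some $x\in\mathcal K$ satisfies $\psi(B+J^{\hat\pi})\ge\psi(B+x)-\frac\epsilon2\mathbf 1$. By (24), $J^{\hat\pi}+\epsilon B\ge x$. Monotonicity of $f$ finishes the proof. ∎

### E.3 Proof of Theorem 3

Write $J_k=J^{\pi^k}$, $\phi_k=\Phi_\alpha(J_k)$ and

$$\mu_k=\nabla\log\Phi_\alpha(J_k)=\omega J_k^{-\alpha}\phi_k^{\alpha-1},\qquad\text{so that }\langle\mu_k,J_k\rangle=1 .$$

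Call an action at $(h,s)$ *useful* if it earns a nonzero reward or can lead to one. By induction on $k$, the policy $\pi^k$ gives positive probability to every useful action. Indeed, this property implies $J_k>0$ and $\mu_k>0$, so $Q^k$ is positive exactly on the useful actions.

Let a bar denote the geometric mean over $k=0,\dots,K-1$. For a useful action, (7) telescopes:

$$\prod_{k<K}\frac{Q_h^k(s,a)}{V_h^k(s)}=A\,\pi_h^K(a|s)\le A .$$

For the other actions $\bar Q_h(s,a)=0$. Thus $\bar Q_h(s,a)\le A^{1/K}\bar V_h(s)$ always.

By Hölder's inequality the geometric mean is superadditive, so $\bar Q_h\ge\langle\bar\mu,r_h\rangle+P_h\bar V_{h+1}$. By backward induction, the optimal value function for the reward $\langle\bar\mu,r_h\rangle$ is at most $A^{(H-h)/K}\bar V_h$. Using superadditivity once more, every policy $\pi$ satisfies

$$\langle\bar\mu,J^\pi\rangle\le A^{H/K}\sum_s\rho(s)\bar V_0(s)\le A^{H/K}\prod_{k<K}\langle\mu_k,J_k\rangle^{1/K}=A^{H/K}. \tag{25}$$

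For $\alpha\in[0,1]$, Hölder's inequality also gives $\Phi_\alpha(\bar J)\le\bar\phi$. Hence

$$\bar\mu=\omega\bar J^{-\alpha}\bar\phi^{\alpha-1}\ge\frac{\omega\bar J^{-\alpha}\Phi_\alpha(\bar J)^\alpha}{\bar\phi}=\frac{\nabla\Phi_\alpha(\bar J)}{\bar\phi}.$$

Concavity and homogeneity give $\langle\nabla\Phi_\alpha(\bar J),J^\pi\rangle\ge\Phi_\alpha(J^\pi)$. Together with (25), this shows $\Phi_\alpha(J^\pi)\le A^{H/K}\bar\phi$. Take logarithms. ∎

### E.4 Proof of Corollary 1

Use the rewards $\gamma^hr(s,a)$ and the horizon

$$H=\Big\lceil\frac1{1-\gamma}\log\frac2{(1-\gamma)v\epsilon}\Big\rceil .$$

Truncation loses at most $\epsilon v/2$ in each coordinate. Mix an optimal policy, with return $J^*$, and a max-min optimal policy, using weights $1-\epsilon/2$ and $\epsilon/2$. The truncated return of this mixture is at least $(1-\epsilon/2)J^*$.

Apply Theorem 1, or the best iterate of Theorem 3, with accuracy $\epsilon/2$. This gives a policy whose truncated welfare is at least $(1-\epsilon)\Phi_\alpha(J^*)$.

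Let $d_h$ be its occupancies. Put $x(s,a)=\sum_{h<H}\gamma^hd_h(s,a)$, and define the stationary policy $\pi(a|s)\propto x(s,a)$, arbitrarily where the total is zero. The state marginal of $x$ satisfies $x\le\rho+\gamma P_\pi^\top x$. Iterating gives $x\le\sum_{t\ge0}\gamma^t(P_\pi^\top)^t\rho$.

So the discounted occupancy of $\pi$ dominates $x$, and its return dominates the truncated return. ∎
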